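\documentclass[10pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dBL}{d_{\mathrm{BL}}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem\\ for the Correlated Pseudo-Marginal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
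Correlated pseudo-marginal samplers reduce the noise in an estimated
Metropolis--Hastings ratio by perturbing, rather than redrawing, the
Gaussian variables behind the likelihood estimator. For random effects
models their analysis rests on a theorem of Deligiannidis, Doucet and Pitt:
conditionally on the data and the current state, the error in the
loglikelihood ratio is asymptotically normal when the number of Monte Carlo
samples tends to infinity at any sublinear rate in the number of
observations. We give a short, self-contained proof. Writing the
perturbation as a rotation exhibits a leading term which is exactly
Gaussian given the current state, and a single mean square estimate
disposes of the remainder. Neither stochastic calculus nor a central limit
theorem is used, and the original conditions on second and third
derivatives are not needed. We also recover the weak convergence of the
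rescaled chain by a direct coupling.
\end{abstract}

{\small Keywords:} Conditional central limit theorem; Correlated random
numbers; Coupling; Gaussian rotation; Pseudo-marginal algorithm; Random
effects model.

\section{Introduction}

Suppose that we wish to sample a posterior density
$\pi(\theta)\propto p(y\mid\theta)p(\theta)$ on $\Theta\subseteq\R^{d}$,
and that the likelihood of the $T$ observations is available only through a
non-negative unbiased estimator. The pseudo-marginal (PM) algorithm
\citep{lin2000,beaumont2003,andrieu2009} puts this estimator in the
Metropolis--Hastings ratio and still leaves the posterior invariant. For
random effects models, however, the noise in the ratio stays bounded only if
the number $N$ of Monte Carlo samples per observation grows like $T$.

The correlated pseudo-marginal (CPM) algorithm of Deligiannidis, Doucet and
Pitt \citep{ddp} avoids this cost by moving the auxiliary Gaussian variables
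only slightly at each iteration. Their main result
\citep[Theorem~3]{ddp} is a conditional Central Limit Theorem (CLT) for the
error in the loglikelihood ratio, valid whenever $N\to\infty$ and
$N/T\to0$. Their weak convergence theorem \citep[Theorem~4]{ddp} and their
tuning guidelines are built on it.

The proof in \citep[Sections A.5 and A.9]{ddp} embeds the move in an
Ornstein--Uhlenbeck process and splits each increment into three terms by
It\^o's formula. These are controlled with Stein's lemma, a second use of
It\^o's formula and moment inequalities for stochastic integrals. The
argument ends with a conditional Lindeberg theorem established for the
purpose. It involves three derivatives of the importance weight and is
written out in the scalar case. We are not aware of another proof.

We show here that the theorem follows from two elementary estimates. The
current and proposed auxiliary variables lie on an arc of a circle, and
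rotation along this circle preserves the Gaussian law. The fundamental
theorem of calculus along the arc therefore linearises each weight with no
second order term to estimate. The linear part is exactly Gaussian given the
current state, so there is no Lindeberg condition to check. The remainder is
centred because the estimator is unbiased, so it is enough to bound its
second moment. The proof covers all dimensions at once and uses three of the
six original assumptions, each in a weaker form.

Section~\ref{sec:cpm} recalls the algorithm and identifies the earlier ideas
that we use. The CLT is stated in Section~\ref{sec:clt} and the weak
convergence of the chain in Section~\ref{sec:weak}.
Section~\ref{sec:discussion} comments on the scope of the argument. Complete
proofs follow in the Supplementary Material.

\section{The correlated pseudo-marginal scheme}\label{sec:cpm}

\subsection{Random effects models}

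In a random effects model the latent variables $X_t$ are independent with
density $f_\theta$, and $Y_t$ has density $g_\theta(\cdot\mid X_t)$. Each
factor $p(Y_t\mid\theta)$ of the likelihood is estimated by an average of
$N$ importance weights, generated from independent variables
$U_{t,1},\dots,U_{t,N}\sim\mathcal N(0_p,I_p)$. Let $\varpi(y,u;\theta)$ be
the weight produced by $u\in\R^p$, divided by $p(y\mid\theta)$. The only
structural properties that we need are
\begin{equation}\label{eq:unbiased}
\varpi\ge0,\qquad
\int\varpi(y,u;\vartheta)\,\varphi(u;0_p,I_p)\,\dd u=1
\quad\text{for all }y,\vartheta,
\end{equation}
where $\varphi(\cdot;m,\Sigma)$ is the $\mathcal N(m,\Sigma)$ density. The
ratio of the estimated to the true likelihood is
$\prod_{t=1}^TW_t(\theta,U)$, where
\[
W_t(\theta,U)=\frac1N\sum_{i=1}^N\varpi(Y_t,U_{t,i};\theta).
\]

\subsection{The algorithm}

The CPM chain has invariant density $\pi(\theta)\overline\pi(u\mid\theta)$,
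where $\overline\pi(u\mid\theta)$ is the standard normal density on
$\R^{TNp}$ multiplied by $\prod_tW_t(\theta,u)$. From $(\theta,U)$ it
proposes $\theta'\sim q(\theta,\cdot)$ and
\begin{equation}\label{eq:proposal}
U'=\rho U+\sqrt{1-\rho^2}\,\varepsilon,
\end{equation}
with $\varepsilon$ an independent standard normal vector. The pair
$(\theta',U')$ is accepted with probability
\[
\min\left\{1,\frac{\pi(\theta')q(\theta',\theta)}{\pi(\theta)q(\theta,\theta')}
\,e^{R_T(\theta,\theta')}\right\},
\qquad
R_T(\theta,\theta')=\sum_{t=1}^T\log\frac{W_t(\theta',U')}{W_t(\theta,U)}.
\]
Thus $R_T$ is the error in the loglikelihood ratio.

\subsection{Discussion}

Several of our ingredients are borrowed. From \citep[Section A.5]{ddp} we
keep the expansion of the logarithm in the relative increments of $W_t$, and
the use of the Cauchy--Schwarz inequality to separate a negative moment of
$W_t$ from the fourth moment of a sum. The closest antecedent of our
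argument is \citep[Section A.6]{ddp}, where a conditionally Gaussian term is
extracted by freezing the integrand of an It\^o integral, under conditions
involving third derivatives and tenth moments.

Interpolation along a Gaussian rotation is the device of Maurey and Pisier
for proving concentration inequalities \citep{pisier1986}. The passage from
a mean square linearisation to a quadratic expansion of a sum of logarithms
is Le Cam's argument for local asymptotic normality; see
\citep[Theorem~7.2]{vdv1998}. It was applied to the random walk Metropolis
algorithm in \citep{durmus2017}, where the leading term is also
conditionally Gaussian; see \citep{zanella2017} for a conditional CLT in
that setting. Related Gaussian limits are obtained in \citep{schmon2021} for
the PM algorithm and in \citep{pitt2026} for autoregressive moves of the
parameter. The coupling behind Section~\ref{sec:weak} is of the type used in
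\citep{nicholls2012}. No result from these papers is invoked in our proofs.

\section{Asymptotics of the loglikelihood ratio error}\label{sec:clt}

Fix $\theta$, $\xi\in\R^d$ and $\psi>0$, let $N=N_T$ depend on $T$, and set
\[
\theta'=\theta+\xi/\sqrt T,\qquad \rho=\rho_T=\exp(-\psi N_T/T).
\]
Under the probability $\Prob$, the observations $Y_t$ have a common law
$\mu$, the $U_{t,i}$ and $\varepsilon_{t,i}$ are $\mathcal N(0_p,I_p)$, and
all these variables are independent. The stationary regime, in which
$U\sim\overline\pi(\cdot\mid\theta)$ given the data, is described by the
probability $\tP$ with
\begin{equation}\label{eq:tilt}
\frac{\dd\tP}{\dd\Prob}=\prod_{t=1}^TW_t(\theta,U).
\end{equation}
We write $\E$ and $\tE$ for the two expectations, $\|\cdot\|_r$ for the norm
of $L^r(\Prob)$, $|\cdot|$ for the Euclidean norm, and $\mathcal F^T$ for
the $\sigma$-field generated by $Y_{1:T}$ and $U$. All limits are taken as
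$T\to\infty$.

\begin{assumption}\label{ass:neg}
$\limsup_T\E\{W_1(\theta,U)^{-2}\}<\infty$.
\end{assumption}

\begin{assumption}\label{ass:theta}
$\|\varpi(Y_1,U_{1,1};\theta')-\varpi(Y_1,U_{1,1};\theta)\|_4=O(T^{-1/2})$.
\end{assumption}

\begin{assumption}\label{ass:u}
For every $y$ the map $u\mapsto\varpi(y,u;\theta)$ is continuously
differentiable, and $\E|\nabla_u\varpi(Y_1,U_{1,1};\theta)|^4<\infty$.
\end{assumption}

\begin{thm}\label{thm:clt}
Suppose that Assumptions \ref{ass:neg}--\ref{ass:u} hold, that
$N_T\to\infty$ and that $N_T/T\to0$. Put
\[
\kappa(\theta)^2=2\psi\,\E|\nabla_u\varpi(Y_1,U_{1,1};\theta)|^2.
\]
Under $\tP$ there is a standard normal variable $Z^T$, independent of
$\mathcal F^T$, such that
\begin{equation}\label{eq:rep}
R_T(\theta,\theta+\xi/\sqrt T)=\kappa(\theta)Z^T-\kappa(\theta)^2/2+o_{\tP}(1).
\end{equation}
In particular,
\begin{equation}\label{eq:clt}
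R_T(\theta,\theta+\xi/\sqrt T)\mid\mathcal F^T\Rightarrow
\mathcal N\left(-\kappa(\theta)^2/2,\kappa(\theta)^2\right),
\end{equation}
in the sense that, for every bounded continuous $f$,
$\tE\{f(R_T)\mid\mathcal F^T\}$ converges in $\tP$-probability to the
integral of $f$ against this normal law.
\end{thm}

Statement \eqref{eq:clt} is the conclusion of \citep[Theorem~3]{ddp}, which
is proved there under six conditions, numbered 4--9. Ours follow from three
of them. Their Assumption~4 is \ref{ass:neg} with exponent $3+\epsilon$ in
place of $2$. Their Assumption~8 is \ref{ass:u} with an exponent larger than
$4$, the smoothness in $u$ being presupposed there. Their Assumption~5
bounds the gradient of $\varpi$ in the parameter by a function
$\chi(y,u)$ with a finite fourth moment, and this gives \ref{ass:theta} by
the mean value theorem. Their Assumptions 6, 7 and 9, which concern second
and third derivatives in $u$, are dropped.

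\begin{rem*}
We read the gradient bound in \citep[Assumption~5]{ddp} as holding for
parameter values near $\theta$. This is how it is used in that paper, whose
estimate of the term $J_t^T$ bounds the gradient by $2\chi$ on the whole
segment from $\theta$ to $\theta'$. Nothing is lost by this reading. We show
in Section~\ref{app:example} that \eqref{eq:clt} can fail if the bound is
imposed only at the point $\theta$.
\end{rem*}

\section{Weak convergence in the large sample regime}\label{sec:weak}

We now turn to the chain itself, under the hypotheses of
\citep[Theorem~4]{ddp}. Write $\pi_T$ for the posterior given $Y_{1:T}$ and
$\lambda_\theta=\mathcal N(-\kappa(\theta)^2/2,\kappa(\theta)^2)$. The
bounded Lipschitz distance $\dBL$ is the supremum of the difference of
integrals over functions whose supremum norm and Lipschitz constant sum to
at most one. In this section, convergence in probability refers to the law
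of the data.

\begin{assumption}\label{ass:bvm}
There are statistics $\widehat\theta_T$, a point $\overline\theta$ and a
positive definite matrix $\overline\Sigma$ such that, in probability,
\[
\widehat\theta_T\to\overline\theta,\qquad
b_T:=\int|\pi_T(\theta)-\varphi(\theta;\widehat\theta_T,\overline\Sigma/T)|\,\dd\theta\to0.
\]
\end{assumption}

\begin{assumption}\label{ass:rw}
The parameter proposal is $\theta'=\theta+\xi/\sqrt T$, where $\xi$ has a
fixed density $\upsilon$ on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:unif}
Let $L_T(\theta,u,\xi)$ be the law on $\R$ of
$R_T(\theta,\theta+\xi/\sqrt T)$ given the data, $U=u$ and $\xi$. For some
neighbourhood $B_0$ of $\overline\theta$, in probability,
\[
c_T:=\sup_{\theta\in B_0}\iint\dBL\{L_T(\theta,u,\xi),\lambda_\theta\}\,
\overline\pi(\dd u\mid\theta)\,\upsilon(\xi)\,\dd\xi\to0.
\]
\end{assumption}

For a density $g$ on $\R^d$ and a law $\lambda$ on $\R$, define
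\[
A_g(x,\xi;\lambda)=\int\min\left\{1,
\frac{g(x+\xi)\upsilon(-\xi)}{g(x)\upsilon(\xi)}\,e^w\right\}\lambda(\dd w).
\]
Let $\phi=\varphi(\cdot;0,\overline\Sigma)$. The limit will be the chain
$(x_n^*)_{n\ge0}$ which starts from $\phi$, proposes $x+\xi$ with
$\xi\sim\upsilon$, and accepts with probability
$A_\phi(x,\xi;\lambda_{\overline\theta})$. This is the penalty method of
\citep{ceperley1999}.

\begin{thm}\label{thm:weak}
Suppose that Assumptions \ref{ass:bvm}--\ref{ass:unif} hold and that
$\kappa$ is continuous at $\overline\theta$. Let
$(\vartheta_n^T,\mathsf U_n^T)_{n\ge0}$ be the stationary CPM chain and
$x_n^T=\sqrt T(\vartheta_n^T-\widehat\theta_T)$. Then $(x_n^*)_{n\ge0}$ is
stationary and, for each $n$, the total variation distance between the law
of $(x_0^T,\dots,x_n^T)$ given the data and the law of
$(x_0^*,\dots,x_n^*)$ tends to zero in probability. The law of
$(x_n^T)_{n\ge0}$ given the data converges weakly in probability on
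$(\R^d)^\infty$ to that of $(x_n^*)_{n\ge0}$.
\end{thm}

The last assertion is \citep[Theorem~4]{ddp}. Our proof bounds the mean
difference between the two acceptance probabilities and then runs the two
chains with the same random numbers.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:clt} shows what each growth condition is for.
The condition $N/T\to0$ makes the angle of rotation small, so that the
weights can be linearised. The condition $N\to\infty$ makes this angle large
compared with the parameter step, and lets averages over the $N$ samples
converge. No further relation between $N$ and $T$ appears because the
remainder is centred exactly, so that no bias accumulates over the $T$
observations.

The argument relies on independence across observations and does not cover
particle filters. As in \citep[Theorem~4]{ddp}, the uniformity in
Assumption~\ref{ass:unif} is a hypothesis of Theorem~\ref{thm:weak}. We have
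not revisited the sufficient conditions for it given in
\citep[Section A.6]{ddp}.

\appendix

\section{Supplementary Material}

\subsection{Proof of Theorem \ref{thm:clt}}

\subsubsection{Notation}

Write $\kappa=\kappa(\theta)$, $W_t=W_t(\theta,U)$ and
$W_t'=W_t(\theta',U')$. We take $T$ large enough that $\|1/W_t\|_2<\infty$,
so that $W_t>0$ almost surely. Define $a\in(0,\pi/2)$ by $\cos a=\rho_T$.
Since $\sin^2a=1-e^{-2\psi N/T}$ and $N/T\to0$,
\begin{equation}\label{eq:angle}
U'=U\cos a+\varepsilon\sin a,\qquad a\to0,\qquad Ta^2/N\to2\psi.
\end{equation}

Call $(Y_t,U_{t,1:N},\varepsilon_{t,1:N})$ the $t$-th block. The density
\eqref{eq:tilt} factorises over blocks and does not involve $\varepsilon$,
and $\E(W_t\mid Y_t)=\E(W_t'\mid Y_t)=1$ by \eqref{eq:unbiased}. Hence,
under $\tP$, the blocks are still i.i.d., $Y_t\sim\mu$, and $\varepsilon$ is
standard normal and independent of $\mathcal F^T$. Moreover
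$\tE(H)=\E(W_tH)$ for any function $H$ of the $t$-th block.

When working in a single block we omit the index $t$. Set
\[
G_i=\nabla_u\varpi(Y,U_i;\theta),\qquad
S=\frac1N\sum_{i=1}^N|G_i|^2,\qquad
\sigma(Y)^2=2\psi\,\E\left(|G_1|^2\mid Y\right),
\]
so that $\E\{\sigma(Y)^2\}=\kappa^2$ and $\sigma(Y)\in L^4$. Define $Z$ by
\begin{equation}\label{eq:Z}
\sum_{i=1}^N\langle G_i,\varepsilon_i\rangle=\sqrt{NS}\,Z,
\end{equation}
taking $Z$ to be the first coordinate of $\varepsilon_1$ if $S=0$. Each
$Z_t$ is the component of $\varepsilon_{t,1:N}$ along an
$\mathcal F^T$-measurable unit vector. Therefore, under both $\Prob$ and
$\tP$, the variables $Z_1,\dots,Z_T$ are i.i.d.\ standard normal and
independent of $\mathcal F^T$.

\subsubsection{Details of the proof}

The first lemma linearises one weight. The second, which is deduced from it,
linearises one block.

\begin{lem}\label{lem:weight}
Let
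$\Delta_i=\varpi(Y,U_i';\theta')-\varpi(Y,U_i;\theta)-a\langle G_i,\varepsilon_i\rangle$.
Then $\E(\Delta_1\mid Y)=0$ and $\|\Delta_1\|_4=o(a)$.
\end{lem}

\begin{lem}\label{lem:block}
Let $\mathcal E=\sqrt T\,(W'/W-1)-\sigma(Y)Z$. Then $\tE(\mathcal E)=0$ and
$\tE(\mathcal E^2)\to0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We work under $\tP$. We have $R_T=\sum_t\log(1+\eta_t)$, where
\[
\eta_t=\frac{W_t'}{W_t}-1=\frac{\zeta_t+\mathcal E_t}{\sqrt T},\qquad
\zeta_t=\sigma(Y_t)Z_t.
\]
The $\mathcal E_t$ are i.i.d., so Lemma~\ref{lem:block} gives
\[
\tE\Big\{\Big(\frac1{\sqrt T}\sum_t\mathcal E_t\Big)^2\Big\}
=\tE\Big(\frac1T\sum_t\mathcal E_t^2\Big)=\tE(\mathcal E_1^2)\to0.
\]
The $\zeta_t$ are i.i.d., with second moment $\kappa^2$ and a law that does
not depend on $T$. Hence $T^{-1}\sum_t\zeta_t^2\to\kappa^2$ in probability
and, for every $c>0$,
\[
\tP\Big(\max_t|\zeta_t|>c\sqrt T\Big)\le
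c^{-2}\,\tE\big(\zeta_1^2\,\mathbb I\{|\zeta_1|>c\sqrt T\}\big)\to0.
\]
By the triangle inequality in $\R^T$, it follows that
\[
\sum_t\eta_t=\frac1{\sqrt T}\sum_t\zeta_t+o_{\tP}(1),\qquad
\sum_t\eta_t^2=\kappa^2+o_{\tP}(1),\qquad
\max_t|\eta_t|=o_{\tP}(1).
\]
Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, and
$\sum_t|\eta_t|^3\le\max_t|\eta_t|\sum_t\eta_t^2$, we obtain
\[
R_T=\frac1{\sqrt T}\sum_t\sigma(Y_t)Z_t-\frac{\kappa^2}2+o_{\tP}(1).
\]
Given $\mathcal F^T$, the first term on the right is exactly
$\mathcal N(0,\kappa_T^2)$, with $\kappa_T^2=T^{-1}\sum_t\sigma(Y_t)^2$. It
therefore equals $\kappa_TZ^T$ for a standard normal $Z^T$ independent of
$\mathcal F^T$; take $Z^T=Z_1$ if $\kappa_T=0$. As $\kappa_T\to\kappa$ by
the law of large numbers, \eqref{eq:rep} follows.

Finally, let $f$ be bounded and continuous. By \eqref{eq:rep} and uniform
continuity on compact sets, $f(R_T)-f(\kappa Z^T-\kappa^2/2)$ tends to zero
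in probability, hence in $L^1(\tP)$. So does its conditional expectation
given $\mathcal F^T$. Since $Z^T$ is independent of $\mathcal F^T$, this is
\eqref{eq:clt}.
\end{proof}

\subsubsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Given $Y$, both weights in $\Delta_1$ have mean one by \eqref{eq:unbiased},
and the linear term has mean zero. For the norm, put
\[
u_s=U_1\cos s+\varepsilon_1\sin s,\qquad
v_s=-U_1\sin s+\varepsilon_1\cos s,\qquad
H_s=\langle\nabla_u\varpi(Y,u_s;\theta),v_s\rangle.
\]
Then $u_0=U_1$, $u_a=U_1'$ and $H_s$ is the derivative in $s$ of
$\varpi(Y,u_s;\theta)$, so
\begin{equation}\label{eq:ftc}
\Delta_1=\{\varpi(Y,u_a;\theta')-\varpi(Y,u_a;\theta)\}+\int_0^a(H_s-H_0)\,\dd s.
\end{equation}
By rotation invariance, the law of $(Y,u_s,v_s)$ under $\Prob$ does not
depend on $s$. The first term in \eqref{eq:ftc} therefore has $L^4$ norm
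$O(T^{-1/2})$ by \ref{ass:theta}. This is $O(a/\sqrt N)=o(a)$ by
\eqref{eq:angle}. By \ref{ass:u}, $H_s\to H_0$ pointwise as $s\to0$, and the
$H_s^4$ have a common integrable law. They are thus uniformly integrable,
and $\|H_s-H_0\|_4\to0$. By Minkowski's inequality the integral in
\eqref{eq:ftc} has $L^4$ norm at most $a\sup_{0\le s\le a}\|H_s-H_0\|_4=o(a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Averaging the definition of $\Delta_i$ over $i$ and using \eqref{eq:Z}, we
get
\[
D:=\sqrt T\,(W'-W)-\sigma(Y)Z
=\frac{\sqrt T}N\sum_{i=1}^N\Delta_i
+\Big\{\sqrt{Ta^2S/N}-\sigma(Y)\Big\}Z.
\]
We first check that $\|D\|_4\to0$. Under $\Prob$ and given $Y$, the
$\Delta_i$ are i.i.d.\ and centred, so
$\E\{(\sum_i\Delta_i)^4\}\le3N^2\E(\Delta_1^4)$. The first term on the right
thus has $L^4$ norm at most $3^{1/4}\sqrt{T/N}\,\|\Delta_1\|_4$, which tends
to zero by Lemma~\ref{lem:weight} and \eqref{eq:angle}. For the second term,
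the conditional variance of $S$ given $Y$ has mean at most $\E|G_1|^4/N$, so
$Ta^2S/N\to\sigma(Y)^2$ in $L^2$. As $|\sqrt x-\sqrt y|^4\le|x-y|^2$, the
factor in braces tends to zero in $L^4$, and it is independent of $Z$.

We now change measure. Since $\E(W')=\E(W)$ and $Z$ is centred and
independent of $(Y,W)$,
\[
\tE(\mathcal E)=\E(W\mathcal E)=\sqrt T\,\E(W'-W)-\E\{W\sigma(Y)Z\}=0.
\]
Next, $W\mathcal E=D+(1-W)\sigma(Y)Z$. By the Cauchy--Schwarz inequality and
$\E(W\mid Y)=1$,
\begin{align*}
\tE(\mathcal E^2)=\E\left\{\frac{(W\mathcal E)^2}W\right\}
&\le2\,\E\left(\frac{D^2}W\right)
+2\,\E\left\{\sigma(Y)^2\,\frac{(1-W)^2}W\right\}\\
&\le2\,\|D\|_4^2\,\|1/W\|_2+2\,\E\left\{\sigma(Y)^2\,(1/W-1)\right\}.
\end{align*}
The first term tends to zero by \ref{ass:neg}. For the second, $W\to1$ in
$\Prob$-probability by the law of large numbers applied given $Y$. The
variables $\sigma(Y)^2/W$ are uniformly integrable for large $T$, because
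$\E\{\sigma(Y)^2\mathbb I_C/W\}\le\|\sigma(Y)^2\mathbb I_C\|_2\|1/W\|_2$ for
every event $C$. Hence the second term also tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}

We condition on the data and write $\lambda=\lambda_{\overline\theta}$ and
$\theta(x)=\widehat\theta_T+x/\sqrt T$. Let $g_T$ be the density of $x_0^T$,
so that $\int|g_T-\phi|=b_T$. For any density $g$,
\begin{equation}\label{eq:flux}
g(x)\upsilon(\xi)A_g(x,\xi;\lambda)
=\int\min\{g(x)\upsilon(\xi),\,g(x+\xi)\upsilon(-\xi)e^w\}\,\lambda(\dd w).
\end{equation}
The measure $e^w\lambda(\dd w)$ is the law of $-w$ under $\lambda$. Hence
\eqref{eq:flux} is unchanged under $(x,\xi)\mapsto(x+\xi,-\xi)$. Taking
$g=\phi$ shows that $(x_n^*)$ is reversible with respect to $\phi$, and so
stationary.

\emph{One step.} Given its state $(x,u)$ and the increment $\xi$, the
rescaled CPM chain accepts with probability
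$\alpha_T(x,u,\xi)=A_{g_T}\{x,\xi;L_T(\theta(x),u,\xi)\}$. The limiting chain
accepts with probability $\alpha(x,\xi)=A_\phi(x,\xi;\lambda)$. Let
$\delta_T$ be the mean of $|\alpha_T-\alpha|$ when $(x,u)$ has the stationary
CPM law and $\xi\sim\upsilon$ is independent of it. We compare both
probabilities with $A_{g_T}(x,\xi;\lambda)$.

For every $r\ge0$ the map $w\mapsto\min(1,re^w)$ is bounded by one and
$1$-Lipschitz. Thus $|\alpha_T-A_{g_T}(x,\xi;\lambda)|$ is at most
$\min\{1,2\dBL(L_T,\lambda)\}$. On the other hand, \eqref{eq:flux}, the
inequality $|\min(s,t)-\min(s',t')|\le|s-s'|+|t-t'|$ and
$\int e^w\lambda(\dd w)=1$ give
\[
\iint|g_T(x)A_{g_T}(x,\xi;\lambda)-\phi(x)\alpha(x,\xi)|\,
\upsilon(\xi)\,\dd x\,\dd\xi\le2b_T.
\]
Replacing the factor $\phi(x)$ by $g_T(x)$ adds at most $b_T$ to this bound.
Therefore, for every neighbourhood $B\subseteq B_0$ of $\overline\theta$,
\[
\delta_T\le3b_T+\pi_T(B^{c})+2c_T+2\sup_{\theta\in B}\dBL(\lambda_\theta,\lambda).
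\]
The first three terms tend to zero in probability by \ref{ass:bvm} and
\ref{ass:unif}. The last is arbitrarily small for small $B$, by continuity
of $\kappa$ at $\overline\theta$. Hence $\delta_T\to0$ in probability.

\emph{Coupling.} Couple the initial states so that $x_0^T\ne x_0^*$ with
probability $b_T/2$. At step $k$ give both chains the same increment $\xi_k$
and the same uniform variable $V_k$. The limiting chain accepts if
$V_k\le\alpha(x_k^*,\xi_k)$. The CPM chain accepts if
$V_k\le\alpha_T(x_k^T,\mathsf U_k^T,\xi_k)$, and then draws
$\mathsf U_{k+1}^T$ from the law of the auxiliary proposal conditioned on
acceptance. Each chain has the correct law.

If $x_k^T=x_k^*$ but $x_{k+1}^T\ne x_{k+1}^*$, then $V_k$ lies between
$\alpha_T(x_k^T,\mathsf U_k^T,\xi_k)$ and $\alpha(x_k^T,\xi_k)$. The latter
event has probability $\delta_T$, by stationarity of the CPM chain. So the
two paths differ by time $n$ with probability at most $b_T/2+n\delta_T$,
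which proves the assertion on total variation. The metric
$\sum_{n\ge0}2^{-n-1}\min(1,|x_n-x_n'|)$ generates the product topology, and
in this metric the coupled paths are at mean distance at most
$b_T/2+\delta_T$. Weak convergence in probability follows. \qed

\subsection{A gradient bound at a single point does not suffice}\label{app:example}

This example justifies the remark in Section~\ref{sec:clt} and is not used
in the proofs. Take $d=p=1$, $\theta=0$ and $\xi=\psi=1$. Let
$X_t\sim\mathcal N(0,1)$, and let $Y_t$ be independent of $X_t$ with
$\Prob(Y_t\ge y)=1/y$ for $y\ge1$. Choose a smooth function $h$ equal to $1$
on $(-\infty,1/2]$ and to $2$ on $[1,\infty)$. Importance sampling from
$\mathcal N(-h(y\vartheta),1)$, through $x=u-h(y\vartheta)$, gives
\[
\varpi(y,u;\vartheta)=\exp\{h(y\vartheta)u-h(y\vartheta)^2/2\}.
\]
At $\vartheta=0$ the weight is $e^{u-1/2}$, so Assumptions 4 and 6--9 of
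\citep{ddp} hold, the first by Jensen's inequality. The derivative in
$\vartheta$ is continuous and vanishes at $\vartheta=0$, so their
Assumption~5 holds if its bound is required only at that point.

On the event $\{Y\ge\sqrt T\}$, which has probability $T^{-1/2}$, the
variables $W$ and $W'$ are averages of $N$ lognormal weights with $h=1$ and
$h=2$ respectively. Their conditional laws are distinct and depend only on
$N$. Let $2k_N>0$ be the squared $L^2$ Wasserstein distance between the
conditional laws of $\sqrt W$ and $\sqrt{W'}$. Then
\[
\tE\big(e^{R_T/2}\big)=\big\{\E\sqrt{WW'}\big\}^T
=\Big\{1-\tfrac12\E\big(\sqrt W-\sqrt{W'}\big)^2\Big\}^T
\le\exp(-k_N\sqrt T).
\]
If $N_T\to\infty$ slowly enough that $N_T/T\to0$ and
$k_{N_T}\sqrt T\to\infty$, then $R_T\to-\infty$ in probability and
\eqref{eq:clt} fails.

\end{document}
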